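# Stochastic and Federated Majorize-Minimization: Exact Step-Size Thresholds for Convergence to a Point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online EM, SAEM, online dictionary learning and FedMM all average noisy surrogate functions and minimize the average. Their known guarantees concern stationarity, and do not say that the iterates settle when the fixed points form a continuum. We determine when they do, for tame (for instance semialgebraic) models and step sizes of order $t^{-a}$, $1/2<a\le1$. For bounded linearly parameterized surrogates with quadratic growth, the iterates converge almost surely to a single fixed point on every problem if and only if $a>4/5$. For EM with finitely many observations and latent states, where probabilities may vanish in the limit, the condition is $a>2/3$. The convergence results allow compression, partial participation, arbitrary heterogeneity and a discontinuous minimization step. The counterexamples are single-agent problems with i.i.d. data. The EM result rests on a new stability theorem for tame gradient flows.

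## 1 Introduction

We study the problem
$$\operatorname{argmin}_{\theta\in\Theta}W(\theta),\qquad W(\theta):=\mathbb E_{Z\sim\pi}[\ell(Z,\theta)]+g(\theta).$$
A Majorize-Minimization (MM) method replaces $W$ by an upper bound that is tight at the current parameter, and minimizes that bound. Often the bound built at $\theta$ is an affine function of a statistic $\bar s(\theta)$ in a convex set $\mathcal S$. Writing $\mathsf T(s)$ for the minimizers of the bound indexed by $s$, one can then run stochastic approximation in $\mathcal S$:
$$\theta_t\in\mathsf T(\hat S_t),\qquad \hat S_{t+1}=\Pi_{\mathcal S}(\hat S_t+\gamma_{t+1}H_{t+1}),\qquad \mathbb E[H_{t+1}\mid\mathcal F_t]=\bar s(\theta_t)-\hat S_t.\tag{1}$$
This recursion covers SAEM (Delyon et al., 1999), online EM (Cappé and Moulines, 2009) and online dictionary learning (Mairal et al., 2010). Dieuleveut, Fort, Hegazy and Wai (2025), hereafter DFHW, unified these methods as SA-SSMM and introduced the federated version FedMM.

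The basic question about (1) is whether it converges. DFHW bound an averaged stationarity measure up to a noise floor, under a curvature condition that, as they note, fails for dictionary learning. The classical theorems show that the iterates approach the *set* of fixed points. In a non-identifiable or overparameterized model this set is a continuum, and the noise could move the iterates along it forever. For $\gamma_t\asymp t^{-a}$, our answer is:

> *On tame problems, stochastic and federated MM converge to a point when $a>4/5$, and finite-state EM does so when $a>2/3$. Neither threshold can be lowered or reached.*

In particular, the Robbins–Monro conditions are not enough. Online EM can fail to converge with the commonly used exponent $a=0.6$.

**Outline.** Sections 2 and 3 describe the problems and the algorithms, and Section 4 reviews earlier work. Section 5 states the results. Section 6 constructs the counterexamples. The convergence proofs are in the appendices.

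**Notations.** A set or map is *tame* if it is globally subanalytic. This includes semialgebraic objects and analytic functions restricted to compact semialgebraic sets. $\Pi_{\mathcal S}$ is the Euclidean projection. Square roots and inequalities of vectors are coordinatewise. The positive constants $c,C,\beta$ may change from line to line, and may depend on the sample path in pathwise arguments.

## 2 Tame Linearly Parameterized Surrogates

### 2.1 Bounded surrogates

We use the surrogates of DFHW, with the penalty $g$ absorbed in $\psi$:
$$U(\theta\mid\theta'):=W(\theta')+\psi(\theta)-\psi(\theta')-\langle\bar s(\theta'),\phi(\theta)-\phi(\theta')\rangle,\qquad \mathsf T(s):=\operatorname{argmin}_\Theta\{\psi-\langle s,\phi\rangle\}.$$

**A1.** *The set $\Theta$ is compact, $\mathcal S$ is compact and convex, and $W,\psi,\phi$ and $\bar s:\Theta\to\mathcal S$ are continuous. All are tame. For all $\theta,\theta'$,*
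$$U(\theta\mid\theta')-W(\theta)\ge c\,\|\bar s(\theta)-\bar s(\theta')\|^2.\tag{2}$$

Condition (2) holds under standard hypotheses for each of the three families considered by DFHW.

**Example 1 (Quadratic surrogate).** Suppose the smooth part of $W$ has an $L$-Lipschitz gradient and the surrogate has curvature $1/\rho>L$. The left side of (2) is at least $\frac12(1/\rho-L)\|\theta-\theta'\|^2$, and $\bar s$ is Lipschitz.

**Example 2 (Jensen surrogate).** The left side of (2) is an averaged Kullback–Leibler divergence between posteriors. If the sufficient statistic is bounded, Pinsker's inequality gives (2).

**Example 3 (Variational surrogate).** Let $\ell(Z,\theta)=\min_h\tilde\ell(Z,h,\theta)$, with $\tilde\ell$ uniformly strongly convex in $h$. The left side of (2) dominates the mean squared distance between the minimizers at $\theta$ and at $\theta'$. So (2) holds if the statistic is Lipschitz on the range of these minimizers. Dictionary learning with an elastic-net penalty, a finite data set and columns in the unit ball satisfies all of A1.

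### 2.2 EM up to the boundary

For EM, $\phi$ is unbounded when a probability can vanish. Our second class allows this.

**A2.** *Let $i=(z,h)$ range over a finite set of pairs (observation, latent state), and let $(\pi_z)$ be a probability vector on the observations. The set $\Theta$ is compact and tame. The penalized complete likelihoods $p_i:\Theta\to[0,\infty)$ are continuous and tame. The set $\Theta^\circ$ where they are all positive is dense, and on it*
$$\log p_i(\theta)=\mathrm{const}_i+\langle S_i,\phi(\theta)\rangle-\psi(\theta).$$

The last condition only names the statistics, since it always holds when the $S_i$ are basis vectors. Set $f_z:=\sum_hp_{z,h}$ and
$$W:=-\sum_z\pi_z\log f_z,\qquad\bar\lambda_{z,h}:=\pi_zp_{z,h}/f_z,\qquad\bar s:=\sum_i\bar\lambda_iS_i,\qquad\mathcal S:=\operatorname{conv}\{S_i\}.$$
If $f_z=0$, split $\pi_z$ uniformly over $h$. For $s=\sum_i\lambda_iS_i$, with $\lambda$ a probability vector, $\mathsf T(s)$ is the set of maximizers of $\prod_ip_i^{\lambda_i}$. Two choices of $\lambda$ give proportional functions on $\Theta^\circ$, hence on $\Theta$, so $\mathsf T$ is well defined.

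A2 covers latent class models, discrete Bayesian networks with missing data, and discrete hidden Markov models fitted to finitely many sequences. It also covers Gaussian mixtures on a finite sample, with weights in the closed simplex, means in a ball, and covariance eigenvalues in a compact interval of $(0,\infty)$.

## 3 Stochastic and Federated MM

Throughout, $\gamma_t\in(0,1]$ and $t^a\gamma_t$ has a positive finite limit, with $a\in(1/2,1]$. Set $\tau_t:=\sum_{k\le t}\gamma_k$. For $m\ge1$, consider the following condition.

**A3($m$).** *The sequences in (1) are adapted, and $\sup_t\mathbb E\|H_t\|^{2m}<\infty$.*

**SA-SSMM.** Here $H_{t+1}=\mathsf S_{t+1}-\hat S_t$, with an unbiased oracle $\mathsf S_{t+1}\in\mathcal S$. The projection is inactive, and A3($m$) holds for all $m$.

**FedMM.** We take Algorithm 2 of DFHW with the Euclidean projection, as in their experiments. Agent $j$ has a weight $\mu_j$, a local unbiased oracle $\mathsf S_{t+1,j}$ bounded in $L^2$, and a control variate $G_{t,j}$ with a deterministic initial value. With $X_j:=\mathsf S_{t+1,j}-\hat S_t$,
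$$M_j=\widetilde{\mathrm{Quant}}(X_j-G_{t,j}),\qquad H_{t+1}=\sum_j\mu_j(G_{t,j}+M_j),\qquad G_{t+1,j}=G_{t,j}+\alpha M_j.$$
The operator $\widetilde{\mathrm{Quant}}$ combines unbiased compression of relative variance $\omega$ with participation of probability $\mathsf p$. It is unbiased, with relative variance $\omega_{\mathsf p}=(1+\omega)/\mathsf p-1$. For $0\le\alpha\le1/(1+\omega_{\mathsf p})$,
$$\mathbb E\|G_{t+1,j}\|^2\le\mathbb E\|(1-\alpha)G_{t,j}+\alpha X_j\|^2+\alpha^2\omega_{\mathsf p}\mathbb E\|X_j-G_{t,j}\|^2\le(1-\alpha)\mathbb E\|G_{t,j}\|^2+\alpha\mathbb E\|X_j\|^2.$$
So A3(1) holds whatever the heterogeneity. Suppose also that the oracles are bounded and the compression is random sparsification, or absent. Then each coordinate of $G_{t+1,j}$ is a convex combination of those of $G_{t,j}$ and $X_j$, and A3($m$) holds for all $m$.

## 4 Related Works

**Stochastic EM and MM.** Even deterministic monotone schemes need not converge to a point (Boyles, 1983; Wu, 1983). Delyon et al. (1999) and Cappé and Moulines (2009) prove convergence to the stationary set, under smoothness and a stability condition in the interior of the domain. Mairal (2013) proves asymptotic stationarity for strongly convex surrogates. Karimi et al. (2019), Dieuleveut et al. (2021) and DFHW give finite-time stationarity bounds. Our Lyapunov function, the minimum of the averaged surrogate, comes from Neal and Hinton (1998) and Mairal (2013).

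**Convergence to a point.** Łojasiewicz inequalities (Kurdyka, 1998) give convergence of deterministic MM with strongly convex surrogates (Bolte and Pauwels, 2016). They have been applied to stochastic gradient methods by Tadić (2015) and Dereich and Kassing (2024), and to a proximal variant by Milzarek and Qiu (2023). The proof of Theorem 1 follows this line. Those works treat smooth objectives or a Lipschitz proximal map, so that noise of size $\epsilon$ perturbs the mean field by $O(\epsilon)$. Here the perturbation can be of order $\sqrt\epsilon$, and the same method stops at $4/5$. For tame subgradient sequences, Lai and Song (2025) and Chzhen and Schechtman (2026) prove convergence with steps of order $1/t$. We know of no earlier exact threshold for (1).

**Stratification.** Appendix C uses ideas from the projection formula of Bolte et al. (2007), the chain rule of Davis et al. (2020), the Lipschitz vector fields of Mostowski (1985) and the integral of Young (1936).

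## 5 Theoretical Analysis and Open Problems

We say that (1) *converges to a fixed point* if, almost surely, there are $s_\star\in\mathcal S$, $\theta_\star\in\mathsf T(s_\star)$ and $\beta>0$ such that
$$s_\star=\bar s(\theta_\star),\qquad\|\hat S_t-s_\star\|=O(\tau_t^{-\beta}).$$

**Theorem 1.** *Assume A1, A3(1) and $a>4/5$. Then (1) converges to a fixed point.*

**Theorem 2.** *Assume A2, A3($m$) for all $m$, and $a>2/3$. Then (1) converges to a fixed point.*

**Theorem 3.** *(A) There is a problem satisfying A1, with i.i.d. data, on which the SA-SSMM sequence $\hat S_t$ almost surely has no limit, for each $a\in(1/2,4/5]$.*

*(B) There is a model satisfying A2, with i.i.d. binary observations and twelve latent states, on which the online EM sequence $\hat S_t$ almost surely has no limit, for each $a\in(1/2,2/3]$.*

*(Parameters).* The graph of $\mathsf T$ is closed, so $\theta_t\to\theta_\star$ whenever $\mathsf T(s_\star)$ is a singleton. Under the hypotheses of DFHW's Proposition 1, an interior $\theta_\star$ is a stationary point of $W$.

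*(The two thresholds).* On the time scale $\tau$, the accumulated noise has size $\epsilon\approx\sqrt{\gamma_t}\approx\tau^{-b_\star}$, where
$$b_\star:=\frac a{2(1-a)}\in(1/2,\infty].$$
It can move the statistic at speed $\sqrt\epsilon$. This speed is integrable when $b_\star>2$, that is, when $a>4/5$. For EM, movements at that speed nearly cancel over long time windows, and only $\epsilon$ needs to be integrable. This means $b_\star>1$, that is, $a>2/3$. Proving the cancellation is the main difficulty (Proposition 2).

**Open problems.** The counterexamples have a binary parameter, so their minimization step has ties. We do not determine the thresholds for the smaller class with unique minimizers. The exponent $\beta$ is not explicit, and we do not claim that a boundary fixed point is a KKT point. Constant step sizes and dictionary learning with a pure $\ell_1$ penalty are not covered.

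## 6 Two Problems on Which the Iterates Rotate

In both problems $\theta=(\vartheta,v,\sigma)$, with $\vartheta$ an angle, $v\in[0,1]$ and $\sigma=\pm1$. The data $Z_t$ are independent uniform signs. The variable $v$ decays like $1/\tau$. The noise keeps flipping $\sigma$, and every flip pushes $\vartheta$ in the same direction.

### 6.1 The constructions

**Problem A.** Let $\ell(Z,\theta)=\frac23v^3-Z\sigma$. Use the surrogate $\ell(Z,\theta)+D(\theta\mid\theta')$, where
$$D(\theta\mid\theta')=2-2\cos(\vartheta-\vartheta'-v'1_{\sigma\ne\sigma'})+(v-v')^2+v'^21_{\sigma\ne\sigma'}.$$
Up to a term independent of $\theta$, it is affine in the statistic formed by $Z$, $v'$ and, for $s=\pm1$, the quantities $e^{\mathrm i(\vartheta'+v'1_{s\ne\sigma'})}$ and $v'^21_{s\ne\sigma'}$. Moreover,
$$\|\bar s(\theta)-\bar s(\theta')\|\le C\big(|e^{\mathrm i\vartheta}-e^{\mathrm i\vartheta'}|+|v-v'|+v'1_{\sigma\ne\sigma'}\big)\le C\sqrt{D(\theta\mid\theta')}.$$
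So A1 holds with $\mathcal S$ a box.

**Problem B.** Fix a small $\delta>0$. For $l\in\{0,1,2,3\}$, let $\rho_l(\vartheta)=\frac14(1+\delta\cos(\vartheta+l\pi/2))$. Define a law $\varkappa(\vartheta,\sigma)$ on pairs $(s,l)$, $s=\pm1$, by
$$\varkappa_{\sigma,l}=\tfrac34\rho_l(\vartheta),\qquad\varkappa_{-\sigma,l}=\tfrac14\rho_l(\vartheta-\pi/2).$$
The latent state has law $r(\theta)=\big((1-v)\rho(\vartheta),\,v\varkappa(\vartheta,\sigma)\big)$ on $4+8$ points, and
$$p_{z,h}(\theta)=e^{-v^2/2}\,\frac{2+z\sigma}4\,r_h(\theta).$$
A2 holds with $S_{z,h}=(z,\mathbf e_h)$, where $\mathbf e_h$ is a basis vector. The online EM oracle is $(Z_{t+1},r(\theta_t))$.

### 6.2 Proof of Theorem 3

Start from $\hat S_0=\bar s(\theta_{-1})$ with $0<v_{-1}<1$. Let $w_{k,t}$, $-1\le k<t$, be the weight in $\hat S_t$ of the statistic computed at $\theta_k$. The indices with $\tau_t-\tau_k\ge u$ have total weight at most $Ce^{-u}$. Put $\bar Z_t=\sum_{k\ge0}w_{k,t}Z_{k+1}$ and $\bar v_t=\sum_kw_{k,t}v_k$.

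*The slow variable.* The optimization over $v$ decouples. It gives $\bar v_t-v_t=v_t^2$ in A, and $\bar v_t-v_t=v_t^2(1-v_t)$ in B. Since $\bar v_{t+1}=\bar v_t-\gamma_{t+1}(\bar v_t-v_t)$, we get $\bar v_t\downarrow0$ and $1/\bar v_{t+1}-1/\bar v_t\sim\gamma_{t+1}$. Hence $v_t\sim1/\tau_t$.

*The angle.* In both problems, $(\vartheta_t,\sigma_t)$ maximizes
$$c\bar Z_t\sigma+\langle u_t,\varphi(\vartheta)\rangle+\sum_kw_{k,t}v_kR(\vartheta,\sigma;\theta_k),\tag{3}$$
with the following smooth ingredients.

- In A, $\rho=(\cos,\sin)$, $\varphi=2\rho$, $u_t=\sum_kw_{k,t}\rho(\vartheta_k)$, and $R=1_{\sigma\ne\sigma'}\{2[\cos(\vartheta-\vartheta'-v')-\cos(\vartheta-\vartheta')]/v'-v'\}$.
- In B, $\varphi=\log\rho$, $u_t=\sum_kw_{k,t}(1-v_k)\rho(\vartheta_k)$, and $R=\langle\varkappa(\vartheta',\sigma'),\log\varkappa(\vartheta,\sigma)\rangle$.

In both cases $\langle\rho(\vartheta'),\varphi(\cdot)\rangle$ has a unique, nondegenerate maximum at $\vartheta'$. Also,
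$$\partial_\vartheta R=\kappa(\vartheta)1_{\sigma\ne\sigma'}\quad\text{at }\vartheta'=\vartheta,\ v'=0,\qquad\text{with }\kappa>0.\tag{4}$$
In A, $\kappa=2$. In B, $\langle\rho(\vartheta'),\varphi'(\vartheta)\rangle=\frac{\delta^2}2\sin(\vartheta'-\vartheta)+O(\delta^3)$, so $\kappa=(\frac34-\frac14)\frac{\delta^2}2+O(\delta^3)$.

Work on the event that $\hat S_t$ converges. By Corollary 1 in Appendix B, $u_t\to\rho(\vartheta_\star)$ for some $\vartheta_\star$. Then (3) gives $\vartheta_t\to\vartheta_\star$. Let $\chi_t\to\vartheta_\star$ be the local solution of $\langle u_t,\varphi'(\chi_t)\rangle=0$, and set $J=-\langle\rho(\vartheta_\star),\varphi''(\vartheta_\star)\rangle>0$. The first-order condition in (3), with (4), gives
$$(J+o(1))(\vartheta_t-\chi_t)=\tau_t^{-1}\big(\kappa(\vartheta_\star)\mathsf m_t+o(1)\big),\qquad\mathsf m_t:=\sum_kw_{k,t}1_{\sigma_k\ne\sigma_t}.$$
Next, $\langle u_{t+1},\varphi'(\chi_t)\rangle$ equals $(J+o(1))(\chi_{t+1}-\chi_t)$. By the recursion for $u_t$, it also equals $\gamma_{t+1}(J+o(1))(\vartheta_t-\chi_t)$. Therefore
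$$\chi_{t+1}-\chi_t=\gamma_{t+1}\tau_t^{-1}(c\,\mathsf m_t+o(1)).\tag{5}$$

*The sign.* In B, the last term of (3) is $O(1/\tau_t)$. In A, $|R|\le C(|\vartheta-\vartheta'|+v')$, and the estimates above give $|\vartheta_t-\vartheta_k|\le C(1+\tau_t-\tau_k)/\tau_t$ for $\tau_k\ge\tau_t/2$. So that term is $O(1/\tau_t^2)$ at $\vartheta=\vartheta_t$, for either sign. In the stated ranges of $a$, both bounds are $O(\sqrt{\gamma_t})$. Thus, for some finite $K$ and large $t$, $\sigma_t=\operatorname{sign}\bar Z_t$ whenever $|\bar Z_t|>K\sqrt{\gamma_t}$. It follows that $\mathsf m_t\ge\mathsf m_t^K-o(1)$, where
$$\mathsf m_t^K:=\sum_{k\ge1}w_{k,t}1\{\bar Z_k>K\sqrt{\gamma_k},\ \bar Z_t<-K\sqrt{\gamma_t}\}.$$

*The flips persist.* If $t\to\infty$ and $\tau_t-\tau_k\to u\in[1,2]$, Lindeberg's theorem shows that $(\bar Z_k,\bar Z_t)/\sqrt{\gamma_t}$ tends to a Gaussian pair with variances $1/2$ and correlation $e^{-u}$. So $\liminf\mathbb E\,\mathsf m_t^K>0$ for each fixed $K$. By the reverse Fatou lemma, the event
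$$E_K:=\Big\{\limsup_t\frac1{\log\tau_t}\sum_{1\le l\le t}\frac{\gamma_{l+1}}{\tau_l}\mathsf m_l^K>0\Big\}$$
has positive probability. Changing finitely many $Z_l$ changes $\bar Z_t$ by $O(e^{-\tau_t})=o(\sqrt{\gamma_t})$. Hence $\bigcup_{K'>K}E_{K'}$, a subset of $E_K$, is a tail event and has probability one. Almost surely all the $E_K$ occur, and then (5) contradicts the convergence of $\chi_t$. ∎

## 7 Conclusion

Averaging surrogates, centrally or across agents, produces a convergent sequence on tame problems, without Lipschitz or curvature conditions on the minimization step. The step sizes must decay faster than stochastic approximation usually requires. The exact exponent is $4/5$ for bounded surrogates and $2/3$ for finite-state EM.

## Appendix A. Tools

Sets defined from tame sets by first-order formulas are tame. Facts T1–T3 are standard (van den Dries and Miller, 1996).

**T1.** A tame family of nonempty sets has a tame selection. A tame set is a finite disjoint union of $C^1$ submanifolds, each with a global tame chart, on which finitely many given tame maps are $C^1$.

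**T2.** In a tame family of real functions of one variable, the domain of each member $g$ splits into boundedly many points and intervals on which $g$ is $C^1$ and monotone. In particular, $\int|g'|\le C\sup|g|$ uniformly over the family. Integrals along tame curves ignore the exceptional points.

**T3.** A tame function on $(0,r_0)$ has a Puiseux expansion at $0$, which may be differentiated. If the function $g$ is bounded, then $r|g'(r)|\le r^\beta$ near $0$ for some $\beta>0$.

**T4** (Marker and Steinhorn, 1994). Fix a nonprincipal ultrafilter on $\mathbb N$, and say "most $n$" for its members. If $E$ is tame and $(a_n)$ is any sequence, then $\{y:(a_n,y)\in E\text{ for most }n\}$ is tame.

**T5** (Fefferman and Shvartsman, 2018). Let $F$ map a metric space to nonempty compact convex subsets of $\mathbb R^m$. Suppose its restriction to each set of at most $2^m$ points has a $K$-Lipschitz selection. Then $F$ has a $C_mK$-Lipschitz selection.

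## Appendix B. A Lyapunov Inequality and the Proof of Theorem 1

### B.1 Notations

Projecting $H_t$ and $\phi$ on the direction of the affine hull of $\mathcal S$, and adjusting $\psi$, leaves the iterates unchanged. So we may assume that $\mathcal S$ contains a ball of center $s^\circ$ and radius $\varrho_0$. Under A2, $\phi$ is then an affine function of $(\log p_i)_i$.

Define the noise-free average
$$y_0=\bar s(\theta_0),\qquad y_{t+1}=(1-\gamma_{t+1})y_t+\gamma_{t+1}\bar s(\theta_t).$$
Under A2, define $Y_t$ in the same way from $\bar\lambda(\theta_t)$, so that $y_t=\sum_iY_{t,i}S_i$. Set
$$e_t=\hat S_t-y_t,\qquad\zeta_{t+1}=H_{t+1}-\mathbb E[H_{t+1}\mid\mathcal F_t],\qquad\nu_{t+1}=\hat S_{t+1}-\hat S_t-\gamma_{t+1}H_{t+1}.$$
Writing $\gamma$ for $\gamma_{t+1}$, we have $e_{t+1}=(1-\gamma)e_t+\gamma\zeta_{t+1}+\nu_{t+1}$.

Let $B_k=\{t:k-1\le\tau_t\le k+2\}$. For every $b<b_\star$, $\gamma_t=O(k^{-2b})$ on $B_k$. There, $\log t$ is $O(\log k)$ if $a<1$ and $O(k)$ if $a=1$. Factors $\log t$ can therefore be absorbed in bounds that hold for all $b<b_\star$.

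### B.2 Technical lemmas

**Lemma 1.** *Assume A3($m$), and let $\varphi_t$ be adapted with $\|\varphi_t\|\le C\log(t+2)$. For every $b<b_\star$, the following variables are $O(k^{-b})$ in $L^m$:*
$$\max_{t\in B_k}\|e_t\|,\qquad\sum_{t\in B_k}\|\nu_{t+1}\|,\qquad\max_{t'}\Big|\sum_{t\in B_k,\,t\le t'}\gamma_{t+1}\langle\varphi_t,\zeta_{t+1}\rangle\Big|.$$

*Proof.* The variable $\Sigma=(\sum_{B_k}\gamma^2\|\zeta_{t+1}\|^2)^{1/2}$ is $O(k^{-b})$ in $L^{2m}$. The Burkholder–Davis–Gundy (BDG) inequality gives the third bound.

Since $y_{t+1}\in\mathcal S$, we have $\|e_{t+1}\|\le\|(1-\gamma)e_t+\gamma\zeta_{t+1}\|$. The 2-uniform smoothness of $L^{2m}$ gives $\|e_{t+1}\|_{L^{2m}}^2\le(1-\gamma)\|e_t\|_{L^{2m}}^2+C\gamma^2$. Hence $\|e_t\|_{L^{2m}}=O(k^{-b})$ on $B_k$. Now sum
$$\|e_{t+1}\|^2\le\|e_t\|^2+2\gamma(1-\gamma)\langle e_t,\zeta_{t+1}\rangle+\gamma^2\|\zeta_{t+1}\|^2$$
over the block. By BDG and Cauchy–Schwarz, $M=\|\max_{B_k}\|e_t\|\|_{L^{2m}}$ satisfies $M^2\le Ck^{-2b}+CMk^{-b}$. This is the first bound.

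For the second, we use the interior-ball argument of Tanaka (1979). Let $\Phi(s)=\frac12\|s-s^\circ\|^2$. The projection inequality gives
$$\varrho_0\|\nu_{t+1}\|\le\langle\nu_{t+1},s^\circ-\hat S_{t+1}\rangle\le\Phi(\hat S_t+\gamma H_{t+1})-\Phi(\hat S_{t+1}).$$
Also, $\Phi(y_{t+1})\ge\Phi(y_t)+\gamma\langle y_t-s^\circ,\bar s(\theta_t)-y_t\rangle$. With $\Phi_t=\Phi(\hat S_t)-\Phi(y_t)=O(\|e_t\|)$, we obtain
$$\varrho_0\|\nu_{t+1}\|\le\Phi_t-\Phi_{t+1}+C\gamma\|e_t\|+\gamma\langle\hat S_t-s^\circ,\zeta_{t+1}\rangle+\gamma^2\|H_{t+1}\|^2.$$
Sum over $B_k$ and use the other two bounds. ∎

**Lemma 2.** *Under A2 there is an integer $K$ with the following properties.*

*(i) For $\theta\in\Theta$ and $0<\delta\le1/2$, there is $\tilde\theta$ with $\|p(\tilde\theta)-p(\theta)\|\le\delta$ and $p_i(\tilde\theta)\ge\max\{(1-\delta)p_i(\theta),\delta^K\}$ for all $i$.*

*(ii) If $\theta\in\mathsf T(\sum_i\lambda_iS_i)$, then $\lambda_i^K\le Cp_i(\theta)$.*

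*(iii) The graph of $\mathsf T$ is closed.*

*Proof.* (i) For fixed $\delta$, the open sets $\{\theta:\|p(\tilde\theta)-p(\theta)\|<\delta,\ p(\tilde\theta)>(1-\delta)p(\theta)\}$, $\tilde\theta\in\Theta^\circ$, cover $\Theta$. By compactness, the best lower bound on $\min_ip_i(\tilde\theta)$ that is uniform in $\theta$ is positive. It is tame and nondecreasing in $\delta$, so T3 applies.

(ii) Take $\delta=\lambda_i/2>0$. Optimality gives $0\ge\sum_j\lambda_j\log(p_j(\tilde\theta)/p_j(\theta))\ge-2\delta+\lambda_i\log(\delta^K/p_i(\theta))$.

(iii) The function $\sum_i\lambda_i\log p_i(\theta)$ is jointly upper semicontinuous. It is continuous in $\lambda$ for $\theta\in\Theta^\circ$, and has the same supremum on $\Theta^\circ$ as on $\Theta$. ∎

### B.3 The Lyapunov inequality

We view a sequence $V_t$ as a function of time by setting $V(\tau)=V_t$ on $[\tau_t,\tau_{t+1})$. Let $\mathcal G_t=\|\bar s(\theta_t)-y_t\|^2$ under A1, and $\mathcal G_t=\|\sqrt{\bar\lambda(\theta_t)}-\sqrt{Y_t}\|^2$ under A2.

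**Proposition 1.** *Assume A1 and A3($m$), or A2 and A3($m$) for all $m$. There are a bounded sequence $V_t$ and variables $n_k\ge\max_{B_k}\|e_t\|$, with $\|n_k\|_{L^m}=O(k^{-b})$ for every $b<b_\star$, such that almost surely, for large $k$,*
$$V(\tau')\le V(\tau)+n_k\quad(k\le\tau\le\tau'\le k+1),\qquad\int_k^{k+1}\mathcal E\le C\big(V(k)-V(k+1)+n_k\big),$$
*where $\mathcal E_t:=|V_t-W(\theta_t)|+\mathcal G_t$. Moreover, $W(\theta_t)$ is eventually bounded.*

*Proof.* Under A1, let $\bar U_0=U(\cdot\mid\theta_0)$ and $\bar U_{t+1}=(1-\gamma)\bar U_t+\gamma U(\cdot\mid\theta_t)$. Then $\bar U_t=c_t+\psi-\langle y_t,\phi\rangle$ with $c_t$ bounded. So
$$V_t:=\inf\{\bar U_t-\langle e_t,\phi\rangle\}$$
is bounded and attained at $\theta_t$. Evaluate the function defining $V_{t+1}$ at $\theta_t$. With $\varphi_t=\phi(\theta_t)$ and $\delta_t=0$, this gives
$$V_{t+1}\le V_t-\gamma(V_t-W(\theta_t))-\langle\gamma\zeta_{t+1}+\nu_{t+1},\varphi_t\rangle+2\delta_t.\tag{6}$$
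By (2) and Jensen's inequality,
$$V_t-W(\theta_t)\ge c\,\mathcal G_t-r_t,\qquad r_t:=C\big(\|e_t\|\log(t+2)+\gamma\big).\tag{7}$$

Under A2, define on $\Theta^\circ$
$$\bar U_t(\theta):=\sum_{z,h}Y_{t,z,h}\log\frac{Y_{t,z,h}}{\pi_zp_{z,h}(\theta)}=W(\theta)+\mathrm{KL}(Y_t\,\|\,\bar\lambda(\theta)).$$
This has the same affine form as before and is convex in $Y_t$. Define $V_t$ by the same formula on $\Theta^\circ$. It is bounded, because $p$ is bounded and positive at some point.

Apply Lemma 2(i) to $\theta_t$ with $\delta_t=(t+2)^{-2}$, and set $\varphi_t=\phi(\tilde\theta_t)=O(\log(t+2))$. Since $p(\tilde\theta_t)\ge(1-\delta_t)p(\theta_t)$, the point $\tilde\theta_t$ attains $V_t$ up to $2\delta_t$. For the same reason, the sum above with $\bar\lambda(\theta_t)$ in place of $Y_t$ is at most $W(\theta_t)+2\delta_t$ at $\tilde\theta_t$. Evaluating at $\tilde\theta_t$ therefore gives (6). Since KL dominates the squared Hellinger distance,
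$$V_t\ge W(\tilde\theta_t)+\big\|\sqrt{\bar\lambda(\tilde\theta_t)}-\sqrt{Y_t}\big\|^2-r_t.$$
By Lemma 1 and Borel–Cantelli, $r_t\to0$. So eventually $f_z(\tilde\theta_t)\ge c$ whenever $\pi_z>0$. We may then replace $\tilde\theta_t$ by $\theta_t$ at a cost $C\sqrt{\delta_t}=O(\gamma)$. This proves (7).

In both cases (7) implies $\mathcal E_t\le C(V_t-W(\theta_t)+2r_t)$, and $\mathcal E_t$ is eventually bounded. Insert this in (6) and sum over steps within $[k,k+1]$. Incomplete steps at the endpoints cost $O(\gamma)$, and Lemma 1 bounds the remaining terms. ∎

**Corollary 1.** *In the setting of Proposition 1, if $n_k\to0$ and $\hat S_t\to s_\star$, then $s_\star=\bar s(\theta_\star)$ for some $\theta_\star\in\mathsf T(s_\star)$. If A3($m$) holds for all $m$, then for each $b<b_\star$, almost surely $n_k\le k^{-b}$ for large $k$.*

*Proof.* As $V$ is bounded, $\liminf\mathcal G_t=0$. Extract a convergent subsequence of the corresponding $\theta_t$ and use the closed graph of $\mathsf T$. The second claim follows from Borel–Cantelli. ∎

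### B.4 Proof of Theorem 1

Since $b_\star>2$, we have $\sum_kk^{1+\beta}n_k<\infty$ almost surely for some $\beta>0$. Thus $V$ has a limit $V_\infty$, and
$$R_k:=V(k)-V_\infty+2\sum_{l\ge k}n_l$$
decreases to $0$. Its decrements $d_k=R_k-R_{k+1}$ satisfy $d_k\ge n_k$ and $\int_k^{k+1}\mathcal E\le Cd_k$.

We claim that for some $\kappa\in(1/2,1)$,
$$W(\theta)-V_\infty\le C\|\bar s(\theta)-s\|^{2\kappa}\quad\text{if }\theta\in\mathsf T(s)\text{ and }W(\theta)\text{ is near }V_\infty.\tag{8}$$
If there are no such pairs with $W(\theta)=V_\infty+r$ for small $r>0$, this is trivial. Otherwise choose a tame curve $(s(r),\theta(r))$ minimizing $\|\bar s(\theta)-s\|$ among them. Along it, optimality of $\theta$ gives $\psi'=\langle s,\phi'\rangle$. Minimality of $U(\cdot\mid\theta)-W$ at $\theta$ gives $W'=\psi'-\langle\bar s,\phi'\rangle$. So $1=\langle s-\bar s,\phi'\rangle\le\|s-\bar s\|r^{\beta'-1}$ for some $\beta'>0$, by T3. This proves (8).

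Apply (8) at a time in $[k,k+1]$ where $\mathcal E\le Cd_k$. This gives $R_{k+1}\le Cd_k^\kappa+Ck^{-1-\beta}$. Some $k\in[T,2T)$ has $d_k\le R_T/T$, so
$$R_{2T}\le C(R_T/T)^\kappa+CT^{-1-\beta}.$$
Decrease $\beta$ so that $\kappa(2+\beta)\ge1+\beta$. Then $\tilde R_T=T^{1+\beta}R_T$ satisfies $\tilde R_{2T}\le C\tilde R_T^\kappa+C$, so it is bounded along powers of two. By Cauchy–Schwarz, the linear interpolation of $y_t$ has length at most $C\sqrt{TR_T}=O(T^{-\beta/2})$ on $[T,2T]$. Sum over powers of two, use $\|e_t\|\le n_k$, and apply Corollary 1. ∎

## Appendix C. Stability of Tame Gradient Flows

### C.1 Statement and outline

Let $\mathcal Z$ be a tame set with tame maps $x,\xi:\mathcal Z\to\mathbb R^m$, $V:\mathcal Z\to\mathbb R$ and $\Lambda:\mathcal Z\to(0,\infty)$, where $x$ and $V$ are bounded. We assume that $\xi$ is the gradient of $V$ up to the tolerance $\Lambda$, in the following sense:
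$$\int\frac{|dV-\langle\xi,dx\rangle|}{\Lambda}\quad\text{is bounded over every tame family of curves in }\mathcal Z.\tag{9}$$

**Proposition 2.** *Assume (9). Let $b>1$, and let $\eta$ be rational with $0<3\eta<\min(1,b-1)$. Consider a measurable path in $\mathcal Z$ along which $x$ is locally absolutely continuous and $\dot x=-\xi$ almost everywhere. Set $d_k=V(k)-V(k+1)+2k^{-b}$. Suppose that for large $k$ and $k\le\tau\le\tau'\le k+1$,*
$$V(\tau')\le V(\tau)+k^{-b},\qquad\Big(\int_k^{k+1}\|\dot x\|\Big)^2\le Cd_k,\qquad\int_k^{k+1}\Lambda\le k^\eta d_k.\tag{10}$$
*Then $x(\tau)$ converges, at rate $O(\tau^{-\beta})$ for some $\beta>0$.*

Let $T$ be a large power of two, $\epsilon=T^{-b}$ and $N=2^m$. A *window* is an interval $I\subset[T,4T]$ with distinct integer endpoints, and $\Delta_I$ denotes an increment over it. Fix a small $c_0\in(0,1)$ and put
$$Q(I):=c_0\|\Delta_Ix\|^2/|I|+\Delta_IV.$$
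By (10) and Cauchy–Schwarz, $Q(I)\le2\epsilon|I|$. The main step, Lemma 5, replaces the factor $|I|$ by a small power of $T$. We prove it by rescaling a worst window and showing that the limit obeys the energy inequality of an exact gradient flow.

We will use the following consequence of the chain rule. For a tame curve $g$, set $\tilde g=g\|g\|^{\eta-1}$, which is tame, and bounded if $g$ is. Off finitely many points,
$$\|g'\|\le\eta^{-1}\|g\|^{1-\eta}\|\tilde g'\|.\tag{11}$$

### C.2 Testing a window against vectors

Call a window $I$ *$A$-regular* if $A\ge\epsilon|I|^\eta$, $-\Delta_IV\le A$, and $Q(J)\le A(|J|/|I|)^\eta$ for all windows $J\subset I$.

**Lemma 3.** *Let $I$ be $A$-regular, $\ell=|I|$ and $\varrho=\sqrt{A\ell}$. On $I$, the oscillation of $V$ is at most $CA$, and that of $x$ is at most $C\varrho$.*

*Suppose further that for any $N$ times in $I$, indexed by $1,\dots,N$, together with the left endpoint, indexed by $0$, there are vectors $v_0,\dots,v_N$ with*
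$$\|v_0-v\|\le\delta,\qquad\|v_i-v_j\|\le K\|x_i-x_j\|^{1-\eta},\qquad\langle\xi_i,v_i\rangle\ge w-K'\Lambda_i.$$
*Then*
$$w\ell+\langle v,\Delta_Ix\rangle\le C\delta\varrho+CK\varrho^{2-\eta}+K'\int_I\Lambda.\tag{12}$$

*Proof.* The bound on $V$ follows from $\Delta_JV\le A$, $-\Delta_IV\le A$ and (10).

For $J\subset I$, put $\Omega(J)=3A(|J|/\ell)^\eta-\Delta_JV$, which is at least $2\epsilon$. If $J'\subset J$, then $\Delta_JV\le\Delta_{J'}V+2A(|J|/\ell)^\eta$. Hence $c_0\|\Delta_{J'}x\|^2\le|J|\Omega(J)$, and $d_k\le2\Omega(J)$ for the unit windows in $J$. So the diameter of $x(J)$ is at most $\varrho_J:=C\sqrt{|J|\Omega(J)}$. If $|J|=1$, the same holds for its length.

Bisect $I$ repeatedly at integers, down to unit windows. Generation $n$ has at most $2^n$ windows, of length at most $2^{1-n}\ell$. Over this generation $\sum_J\varrho_J^2\le C\varrho^22^{-n\eta}$, and Hölder's inequality gives
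$$\sum_J\varrho_J^{2-\eta}\le C\varrho^{2-\eta}2^{-n\eta(1-\eta)/2}.\tag{13}$$

Apply T5 on $I$ with the metric $\|x(\tau)-x(\tau')\|^{1-\eta}+\epsilon'|\tau-\tau'|$, intersecting the constraint sets with a large ball. We get a $CK$-Lipschitz map $\mathbf v$ with $\langle\xi,\mathbf v\rangle\ge w-K'\Lambda$, whose initial value $\mathbf v_0$ is within $\delta$ of $v$. Therefore
$$\int_I\langle\mathbf v,dx\rangle\le-w\ell+K'\int_I\Lambda.$$
Consider the left Riemann sums of this integral over successive generations. Consecutive sums differ by at most $CK\sum_J\varrho_J^{2-\eta}+O(\epsilon')$. The last sum differs from the integral by a term of the same form. By (13), the integral is within $CK\varrho^{2-\eta}+O(\epsilon')$ of $\langle\mathbf v_0,\Delta_Ix\rangle$. Let $\epsilon'\to0$. ∎

### C.3 Admissible directions

Given any sequences $x_n^\circ,V_n^\circ$ and $A_n,L_n>0$, define the rescaled maps
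$$X=\frac{x-x_n^\circ}{\sqrt{A_nL_n}},\qquad u=\frac{V-V_n^\circ}{A_n},\qquad\hat\xi=\sqrt{L_n/A_n}\,\xi,\qquad\hat\Lambda=\Lambda/A_n,\qquad P=(X,u).$$
The quotient in (9) is unchanged. Inequality (12) keeps its form when time is divided by $L_n$.

Call $(v,w)\in\mathbb R^{m+1}$ *admissible at $p\in\mathbb R^{m+1}$* if there is $K$ such that, for every $\delta>0$, there is $\rho>0$ for which the following holds for most $n$. Whenever $N+1$ points of $\mathcal Z$ satisfy $\|P_0-p\|\le\rho$ and $\|P_i-P_0\|\le1$, there are $(v_i,w_i)$ with
$$\begin{aligned}&\|(v_0,w_0)-(v,w)\|\le\delta,&&\|v_i-v_j\|\le K\|X_i-X_j\|^{1-\eta},\\&|w_i-w_0|\le K|u_i-u_0|^{1-\eta},&&|w_i-\langle\hat\xi_i,v_i\rangle|\le K\hat\Lambda_i.\end{aligned}\tag{14}$$
The admissible vectors at $p$ form a linear subspace. By T4, admissibility is a tame condition on $(p,v,w)$.

**Lemma 4.** *There is a partition of $\mathbb R^{m+1}$ into finitely many $C^1$ submanifolds all of whose tangent vectors are admissible.*

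*Proof.* We first show that for a tame $C^1$ curve $p(s)$, the vector $p'(s)$ is admissible at $p(s)$ for all but finitely many $s$. Otherwise admissibility fails on a compact interval $J$ of positive length. Fix a large $K$. The tame sets $J_\delta$ on which the condition fails for $(K,\delta)$ increase to $J$ as $\delta\downarrow0$. Choose $\delta$ with $|J_\delta|\ge|J|/2$, and take $\rho=\delta/K$.

Let $E_n$ be the set of $s\in J$ for which some eligible tuple has no solution of (14). Its number of components is bounded independently of $n$. For most $n$, it contains all the points of $J_\delta$ in any given finite grid. Taking the grid fine enough gives an $n$ with $|E_n|\ge|J|/4$.

By T1, choose such a tuple as a tame function of $s\in E_n$. The choice can be made in one tame family, whose parameters are $K,\delta,\rho$ and the rescaling constants. Put $(v_i,w_i)=dP_i/ds$. By T2, (11) and (9), each of
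$$\frac{\|(v_0,w_0)-p'\|}{\rho},\qquad\frac{\|v_i-v_j\|}{\|X_i-X_j\|^{1-\eta}},\qquad\frac{|w_i-w_0|}{|u_i-u_0|^{1-\eta}},\qquad\frac{|w_i-\langle\hat\xi_i,v_i\rangle|}{\hat\Lambda_i}$$
has an integral over $E_n$ bounded independently of these parameters (read $0/0$ as $0$). If $K$ was large enough, all of them are at most $K$ at some $s\in E_n$. This solves (14), a contradiction.

Now take a manifold with a tame chart. The set where a given coordinate vector field is not admissible meets each corresponding coordinate line in a finite set, so it has lower dimension. Remove the relative closures of these sets, decompose them by T1, and induct on the dimension. ∎

### C.4 The energy inequality on long windows

**Lemma 5.** *For large $T$, every window satisfies $Q(I)\le\epsilon T^{2\eta}|I|^\eta$.*

*Proof.* **Rescaling.** Suppose this fails along $T_n\to\infty$. Let $I_n=[k_n,k_n+L_n]$ maximize $Q(I)/|I|^\eta$, and set $A_n=\max\{Q(I_n),-\Delta_{I_n}V\}$. Then $I_n$ is $A_n$-regular and $A_n\ge\epsilon T_n^{2\eta}$. Since $Q(I_n)\le2\epsilon L_n$, also $L_n\ge T_n^{2\eta}/2$.

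Rescale as in C.3, with $x_n^\circ=x(k_n)$ and $V_n^\circ=V(k_n)$. By (10),
$$\frac1{L_n}\int_{I_n}\hat\Lambda\le CT_n^\eta\Big(\frac1{L_n}+\frac\epsilon{A_n}\Big)\to0.\tag{15}$$
For $t\in[0,1]$, let $P(t)=(X(t),u(t))$ be the ultrafilter limit of the rescaled path at time $k_n+\lfloor L_nt\rfloor$. It is bounded by Lemma 3, and $P(0)=0$. Regularity gives
$$c_0\|X(t+\ell)-X(t)\|^2/\ell+u(t+\ell)-u(t)\le\ell^\eta.\tag{16}$$
In particular, $X$ is continuous. Define
$$G(t):=u(t)+2\langle X(1),X(t)\rangle-\|X(1)\|^2t.$$
We claim that $\liminf_{\ell\downarrow0}(G(t+\ell)-G(t))/\ell\le0$ for all but countably many $t<1$.

**Times of fast decrease.** Suppose $d:=u(t)-u(t+\ell)>\ell^\eta$ for arbitrarily small $\ell$. By (16), $G(t+\ell)-G(t)\le-d+C\sqrt{\ell d}<0$ for such small $\ell$. The claim holds at $t$.

**Other times.** Now $|u(t+\ell)-u(t)|\le\ell^\eta$ for all small $\ell$. For most $n$, the window corresponding to $[t,t+\ell]$ is $2A_n\ell^\eta$-regular. In rescaled units, its first point tends to $P(t)$, the oscillation of $u$ is $O(\ell^\eta)$, and $\varrho^2=O(\ell^{1+\eta})$.

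Let $(v,w)$ be admissible at $P(t)$. By (14), Lemma 3 applies with $K'=K$ and with $w-\delta-CK\ell^{\eta(1-\eta)}$ in place of $w$. Take the limit in $n$, using (15), and then let $\delta\to0$. Do the same for $-(v,w)$. Since $(1+\eta)(1-\eta/2)>1$, we obtain
$$w\ell+\langle v,X(t+\ell)-X(t)\rangle=o(\ell).\tag{17}$$
In particular, $v=0$ forces $w=0$.

A subset of $\mathbb R$ has only countably many points isolated from the right. So for all but countably many $t$, there are $t_j\downarrow t$ with $P(t_j)$ in the same manifold of Lemma 4 as $P(t)$. If $P(t_j)=P(t)$ infinitely often, the claim is immediate. Otherwise, along a subsequence, the direction of $P(t_j)-P(t)$ tends to a unit tangent vector $(v,w)$. This vector is admissible, so $v\ne0$. By (17), $\|P(t_j)-P(t)\|/(t_j-t)$ tends to a finite $\mu$ with $w=-\mu\|v\|^2$. The difference quotients of $G$ then tend to $-\|\mu v-X(1)\|^2\le0$. This proves the claim.

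**Monotonicity.** We deduce $G(1)\le0$ by the classical argument for Dini derivatives. Otherwise $\tilde G(t)=G(t)-\delta t$ has $\tilde G(1)>0=\tilde G(0)$ for some $\delta>0$. For $0<y<\tilde G(1)$, let $t_y=\sup\{t:\tilde G(t)\le y\}$. By (16), $\tilde G$ has no upward jump from either side, so $t_y<1$ and $\tilde G(t_y)=y$. Since $\tilde G>y$ after $t_y$, the claim fails at each of the uncountably many $t_y$. Hence
$$G(1)=u(1)+\|X(1)\|^2\le0.$$

On the other hand, the choice of $A_n$ shows that $q:=c_0\|X(1)\|^2+u(1)$ satisfies $q\ge0$ and $\max\{q,-u(1)\}=1$. As $c_0<1$, the last display forces $X(1)=0$ and $q=u(1)=0$. This is a contradiction. ∎

### C.5 Proof of Proposition 2

By (10), $V$ converges along the path. Subtract its limit. By Lemma 5, $V$ increases by at most $CT^{3\eta-b}$ between any two times in $[T,4T]$. Summing over powers of two gives $V\ge-CT^{3\eta-b}$ on $[T,\infty)$.

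For the upper bound, we claim that there is $\beta\in(0,1/2)$ such that, for small $r$, any $N+1$ points of $\mathcal Z$ with $V_i\in[r,4r]$ admit vectors with
$$\|v_i\|\le r^\beta,\qquad\|v_i-v_j\|\le r^\beta\|x_i-x_j\|^{1-\eta},\qquad\langle\xi_i,v_i\rangle\ge r/2-\Lambda_i.\tag{18}$$
For each tuple, consider the least constant that can replace $r^\beta$, capped at $1$. Its supremum $K(r)$ over the tuples is tame. If tuples exist for small $r$, choose a tame curve of them attaining at least $K(r)/2$, and take $v_i=rx_i'(r)$. By T3, $rV_i'/V_i\to1$. The tame function $|V_i'-\langle\xi_i,x_i'\rangle|/\Lambda_i$ is integrable by (9), hence $o(1/r)$. This gives the third inequality in (18). T3 and (11) give the first two with some positive power of $r$. So $K(r)\le r^\beta$, as claimed.

Fix $0<\beta'<\min(\beta,b-1-3\eta)$ and put $r_T=T^{-1-\beta'}$. Suppose that $V>r_T$ throughout $[T,2T]$. Split this interval into $\lceil C\log T\rceil$ windows of comparable length. On one of them, $V$ does not halve. There, $V\in[r,4r]$ for some small $r\ge r_T/3$, and the length $\ell$ is at least $cT/\log T$.

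By Lemma 5, this window is $3r$-regular. Lemma 3 with $v=0$ and (18) give, for $\varrho^2=3r\ell$,
$$r\ell/2\le Cr^\beta(\varrho+\varrho^{2-\eta})+CT^\eta(r+\epsilon\ell).$$
The last term is $o(r\ell)$, so $\varrho\le Cr^\beta$. Thus $r^{1-2\beta}\le C\log T/T$, which contradicts $r\ge r_T/3$ for large $T$.

So $V\le r_T$ somewhere in $[T,2T]$, and $|V|\le2r_T$ on $[2T,4T]$. This last window is $4r_T$-regular. By Lemma 3, $x$ oscillates on it by at most $CT^{-\beta'/2}$. Sum over powers of two. ∎

## Appendix D. Proof of Theorem 2

We apply Proposition 2 in square-root coordinates. Fix $b\in(1,b_\star)$, $\eta$ as in that proposition, and a rational $\eta'\in(0,\eta/b)$. Fix a sample path on which Proposition 1 holds and $n_k\le k^{-b}$ for large $k$.

### D.1 The state space and the path

Partition $\Theta$ into tame manifolds on which each $p_i$ is $C^1$ and either positive or identically zero. Call $\theta$ *critical for $\lambda$* if $\sum_i\lambda_i\,d\log p_i$ vanishes on the tangent space of its manifold. Terms with $p_i=0$ are omitted here and below. This condition is tame, because $d\log p_i=dp_i/p_i$. It holds for $\theta\in\mathsf T(\sum_i\lambda_iS_i)$.

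Let $\mathcal Z$ be the tame set of tuples $(\theta,\lambda,y,w,V,\epsilon)$ such that:

- $\lambda$ is a probability vector, $\theta$ is critical for $\lambda$, and $\lambda_i^K\le Cp_i(\theta)$;
- $f_z(\theta)\ge c$ whenever $\pi_z>0$, $|V|\le C$, $0<\epsilon\le1$, and $y_i\ge\epsilon$;
- $\|y-\lambda\|$, $\|w-\bar\lambda(\theta)+\lambda\|$ and $\max_z|\sum_hw_{z,h}|$ are at most $C\epsilon$.

On $\mathcal Z$, the function $W(\theta)$ is tame. Define
$$x=2\sqrt y,\qquad\xi_i=-w_i/\sqrt{y_i},\qquad\Lambda_0=\epsilon+|V-W(\theta)|+\big\|\sqrt{\bar\lambda(\theta)}-\sqrt y\big\|^2,\qquad\Lambda=\epsilon^{-\eta'}\Lambda_0.$$

For the path, take $\epsilon(\tau)=\tau^{-b}$. Let $y(\tau)$ be the linear interpolation of $Y_t$, with $\epsilon(\tau)$ added to each coordinate, and let $w$ be its right derivative. On $[\tau_t,\tau_{t+1})$, use $\theta_t$, $V_t$, and the probability vector $\lambda$ nearest to $Y_t$ among those representing $\hat S_t$. Hoffman's (1952) error bound for linear systems gives $\|\lambda-Y_t\|\le C\|e_t\|$. With Lemma 2(ii) and Proposition 1, the path lies in $\mathcal Z$ for large $\tau$.

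### D.2 Verification of (10)

Proposition 1 gives the first inequality, and also $A:=\int_k^{k+1}\Lambda_0\le Cd_k$. The third inequality follows because $b\eta'<\eta$.

For the second, note that on $\mathcal Z$,
$$-C\sqrt{\Lambda_0y_i}\le w_i\le C\big(\sqrt{\Lambda_0y_i}+\Lambda_0\big).\tag{19}$$
So the downward variation of $x_i$ on $[k,k+1]$ is at most $C\sqrt A$. The total variation of $\max(x_i,2\sqrt A)$ is at most $C\int(\sqrt{\Lambda_0}+\Lambda_0/\sqrt A)\le C\sqrt A$. Hence the net increase of $x_i$, and then its total variation, are at most $C\sqrt A$.

### D.3 Verification of (9)

Call a differential expression *negligible* if the integral of its absolute value divided by $\Lambda$ is bounded over every tame family of curves. By T2, $\Lambda\,dg$ is negligible for bounded tame $g$. If $g$ is also positive, so is $\Lambda g^\beta\,d\log g$ for each $\beta>0$. In particular, $\Lambda_0\,d\log g$ is negligible when $c\epsilon\le g\le C$.

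Off finitely many points, a tame curve stays locally in one manifold of the partition. Thus $\sum_i\lambda_i\,d\log p_i=0$, while $dW=-\sum_i\bar\lambda_i\,d\log p_i$. It follows that
$$dV-\langle\xi,dx\rangle=d(V-W)+\sum_i\big[w_i\,d\log y_i-(\bar\lambda_i-\lambda_i)\,d\log p_i\big].$$
Write $V-W=g\Lambda_0$ with $|g|\le1$. Then $d(V-W)=\Lambda_0(dg+g\,d\log\Lambda_0)$ is negligible. So is $(\sum_hw_{z,h})\,d\log f_z$ for each $z$ with $\pi_z>0$. It remains to treat, for each $i=(z,h)$,
$$\Xi_i:=w_i\,d\log y_i+1_{\pi_z>0}\,w_i\,d\log f_z-(\bar\lambda_i-\lambda_i)\,d\log p_i.$$

**Case $y_i\le4\Lambda_0$.** Here $|w_i|$, $\lambda_i$ and $\bar\lambda_i$ are $O(\Lambda_0)$, so the first two terms are negligible. Also, $\lambda_i$ and $\bar\lambda_i$ are $O(p_i^{1/K})$. Therefore
$$|\bar\lambda_i-\lambda_i|\le C\Lambda_0^{1-\eta'}p_i^{\eta'/K}\le C\Lambda p_i^{\eta'/K},$$
and the third term is negligible.

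**Case $y_i>4\Lambda_0$.** Here $\bar\lambda_i/y_i\in[1/4,9/4]$, so $\pi_z>0$ and $p_i\ge c\epsilon$. We have
$$\Xi_i=-w_i\,d\log(\bar\lambda_i/y_i)+(w_i-\bar\lambda_i+\lambda_i)\,d\log p_i.$$
The last term is negligible, since its coefficient is $O(\epsilon)$. Write $\log(\bar\lambda_i/y_i)=g\chi$, with $\chi=\sqrt{\Lambda_0/y_i}\in[c\epsilon,1/2]$ and $g$ bounded and tame. By (19), $|w_i|\chi\le C\Lambda_0$. So the first term is at most $C\Lambda_0(|dg|+|d\log\chi|)$ in absolute value, and is negligible.

This proves (9). By Proposition 2, $x(\tau)$ converges at a polynomial rate. Hence so do $Y_t$ and $\hat S_t=\sum_iY_{t,i}S_i+e_t$. Corollary 1 identifies the limit. ∎

## References

- J. Bolte, A. Daniilidis, A. Lewis, M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
- J. Bolte, E. Pauwels. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.*, 2016.
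- R. Boyles. On the convergence of the EM algorithm. *J. R. Stat. Soc. B*, 1983.
- O. Cappé, E. Moulines. On-line expectation–maximization algorithm for latent data models. *J. R. Stat. Soc. B*, 2009.
- E. Chzhen, S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.
- D. Davis, D. Drusvyatskiy, S. Kakade, J. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.*, 2020.
- B. Delyon, M. Lavielle, E. Moulines. Convergence of a stochastic approximation version of the EM algorithm. *Ann. Statist.*, 1999.
- S. Dereich, S. Kassing. Convergence of stochastic gradient descent schemes for Łojasiewicz-landscapes. *J. Mach. Learn.*, 2024.
- A. Dieuleveut, G. Fort, M. Hegazy, H.-T. Wai. Federated Majorize-Minimization: beyond parameter aggregation. arXiv:2507.17534, 2025.
- A. Dieuleveut, G. Fort, E. Moulines, G. Robin. Federated-EM with heterogeneity mitigation and variance reduction. *NeurIPS*, 2021.
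- L. van den Dries, C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- C. Fefferman, P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.*, 2018.
- A. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 1952.
- B. Karimi, H.-T. Wai, E. Moulines, M. Lavielle. On the global convergence of (fast) incremental expectation maximization methods. *NeurIPS*, 2019.
- K. Kurdyka. On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier*, 1998.
- L. Lai, M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.
- J. Mairal. Stochastic majorization-minimization algorithms for large-scale optimization. *NeurIPS*, 2013.
- J. Mairal, F. Bach, J. Ponce, G. Sapiro. Online learning for matrix factorization and sparse coding. *JMLR*, 2010.
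- D. Marker, C. Steinhorn. Definable types in o-minimal theories. *J. Symb. Logic*, 1994.
- A. Milzarek, J. Qiu. Convergence of a normal map-based prox-SGD method under the KL inequality. Preprint, 2023.
- T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.*, 1985.
- R. Neal, G. Hinton. A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models*, 1998.
- V. Tadić. Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema. *Stochastic Process. Appl.*, 2015.
- H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. *Hiroshima Math. J.*, 1979.
- C. F. J. Wu. On the convergence properties of the EM algorithm. *Ann. Statist.*, 1983.
- L. C. Young. An inequality of the Hölder type, connected with Stieltjes integration. *Acta Math.*, 1936.
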